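\documentclass[10pt]{article}
\usepackage[a4paper,scale=0.77]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\allowdisplaybreaks

\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\E}[1]{\mathrm{E}\left\{#1\right\}}
\newcommand{\prob}[1]{\mathrm{P}\left\{#1\right\}}
\newcommand{\N}[1]{\|#1\|}
\newcommand{\fil}{\mathbb{F}}
\newcommand{\eH}{\mathbb{H}}
\newcommand{\eA}{\mathbb{A}}
\newcommand{\eG}{\mathbb{G}}
\newcommand{\eQ}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
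\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\newcommand{\wtd}{\widetilde}
\newcommand{\what}{\widehat}
\newcommand{\off}{\varphi_{\mathrm{off}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\subspan}{span}
\DeclareMathOperator{\dist}{dist}

\title{On the Limits of Adaptive Learning Rates\\ in Oja's Algorithm for Online PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang bounded the error of Oja's algorithm with harmonic learning rates, outside a bad event of small probability, and asked how much adaptive learning rates can gain.
We answer this question for Gaussian samples, under a mild condition on the spectrum and up to the logarithm of a ratio of gaps.
Among the gaps between a wanted and an unwanted eigenvalue, adaptivity can replace the smallest by the second smallest, and it can do no more.
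The lower bound holds on almost every sample path, so discarding bad events does not evade it.
If the two smallest gaps are comparable, Liang's rate cannot be improved, although it can exceed the error of offline PCA by a factor of order $\sqrt d$.
If the smallest gap is isolated, a feedback rule can beat every deterministic schedule by a factor of order $\sqrt d/\ln d$.
\end{abstract}

\smallskip
{\bf Key words.} Principal component analysis, Oja's algorithm, Adaptive learning rates, Lower bounds

\smallskip
{\bf AMS subject classifications.} 62H25, 62L20, 68W27

\section{Introduction}\label{sec:intro}
Let a centered random vector in $\mathbb{R}^d$ have the covariance matrix
\[
\Sigma=U\Lambda U^{\T},\qquad U=[u_1,\dots,u_d],\quad \Lambda=\diag(\lambda_1,\dots,\lambda_d),
\]
with the eigenvalues in decreasing order and $\gamma:=\lambda_p-\lambda_{p+1}>0$.
Principal component analysis (PCA) estimates $\mathcal{U}_*=\subspan(u_1,\dots,u_p)$ from independent samples $X^{(1)},X^{(2)},\dots$.
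An estimate can err by tilting $u_j$ towards $u_i$, where $j\le p<i$.
We call such a pair $k=(i,j)$ a \emph{mode}, with \emph{gap} $g_k=\lambda_j-\lambda_i$ and \emph{variance} $\sigma_k^2=\lambda_i\lambda_j$.
On $n$ Gaussian samples, offline PCA has a mean squared $\sin\Theta$ error asymptotic to $\off/n$ \cite{anderson}, where
\[
\off=\sum_k\frac{\sigma_k^2}{g_k^2}.
\]

The online method of Oja \cite{oja,ojaK} keeps only a column orthonormal $U^{(n)}\in\mathbb{R}^{d\times p}$ and updates it by
\begin{equation}\label{eq:oja}
\subspan(U^{(n)})=\subspan\left([I+\eta_nX^{(n)}(X^{(n)})^{\T}]U^{(n-1)}\right).
\end{equation}
Finite-sample upper bounds with logarithmic factors were obtained in \cite{jain,li,allenzhu,huang}, among others.
Liang \cite[Theorem~3.1]{liang} removed these factors.
For sub-Gaussian samples and learning rates $\eta_n$ eventually proportional to $1/(\gamma n)$, his theorem provides an event of high probability on which the mean squared error is at most a multiple of $\varphi/n$ for all large $n$, where
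\[
\varphi=\frac1\gamma\sum_k\frac{\sigma_k^2}{g_k}.
\]
In the worst case this has the order of the minimax bound of Vu and Lei \cite{vu}.
For an individual spectrum, however, $\varphi$ can be much larger than $\off$.
The last section of \cite{liang} poses the problem of how far adaptive learning rates, such as those in \cite{amid,henriksen}, can accelerate the iteration.
It also suggests that the freedom to discard a bad event might allow a rate below the statistical lower bound.

The lower bounds we know of do not settle this.
Xu and Li \cite{xu} obtain nearly matching bounds in the spectral norm for a constant learning rate.
The closest result is by Ge et al.\ \cite[Theorem~4]{ge}, for stochastic gradient descent on least squares.
They give an instance with condition number $\kappa$ on which every bounded deterministic schedule loses a factor $\kappa/\ln\kappa$ infinitely often.
Ou et al.\ \cite{ou} prove almost sure lower bounds for predictable step sizes.
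Their instances are flat convex objectives with rare large shocks, and their bounds concern the exponent of $n$.
There are also two known ways around such obstructions, both outside Liang's question.
One may average the iterates, as Pham et al.\ \cite{pham} do for PCA, or tune the schedule to one final time known in advance \cite{ge,pan}.

We show that the answer depends on the second smallest of the gaps $g_k$, counted with multiplicity:
\[
\gamma_2=(\lambda_{p-1}-\lambda_{p+1})\wedge(\lambda_p-\lambda_{p+2}),
\]
where a term with a nonexistent eigenvalue is omitted. Put
\[
\varphi_1=\frac{\lambda_p\lambda_{p+1}}{\gamma^2},\qquad
\varphi_2=\frac1{\gamma_2}\sum_k\frac{\sigma_k^2}{g_k\vee\gamma_2}.
\]
Then $\off\le\varphi_1+\varphi_2\le2\varphi$, and $\varphi_2\ge(\gamma/\gamma_2)^2\varphi$.
Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
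\begin{tabular}{llcc}
\hline
Paper & Learning rates & Lower bound & Upper bound\\
\hline
Liang \cite{liang} & harmonic & --- & $\varphi$\\
\hline
This paper & any deterministic sequence & $\varphi$ & ---\\
This paper & computed from the samples & $\varphi_1+\varphi_2$ & $\varphi_1+\varphi_2\ln(2\gamma_2/\gamma)$\\
This paper & computed from the samples and $\Sigma$ & $\varphi_2-32\lambda_p\lambda_{p+1}/\gamma_2^2$ & $\varphi_2$\\
\hline
\end{tabular}
\caption{Bounds, up to absolute factors, on the upper limit of $n$ times the mean squared error on an event of high probability, for Gaussian samples. The lower bounds use Assumption~\ref{asm:spec}.}
\label{tab}
\end{table}

We also establish the following facts.
\begin{itemize}
\item The lower bounds for adaptive rules are consequences of almost sure bounds on the accumulated error. They survive conditioning on any event of positive probability. The learning rates need not be bounded or monotone, and the rule may use unlimited memory.
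\item If every mode has multiplicity at least $\mu\ge3$, no rule improves on the asymptotic variance of the best harmonic rate by more than a factor $1-2/\mu$, even with knowledge of $\Sigma$.
\item There are two spectra that differ in one eigenvalue, and for which offline PCA has error of order $d/n$ while deterministic schedules have error at least of order $d^{3/2}/n$. Adaptivity reduces this to $d\ln d/n$ for one of them and cannot reduce it for the other.
\end{itemize}

The special role of a single mode has a simple cause.
A large learning rate makes the error perform a fast random walk.
In one dimension, a rule can slow the walk down whenever it nears zero, and the logarithm of the error then drifts downwards.
In two or more dimensions the logarithm of the norm is subharmonic, and noise alone makes no progress.
The first effect is stabilization by noise \cite{khasminskii}, and our rule resembles Polyak's step size \cite{polyak} in being proportional to the current error.
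The second effect, and the loss of two degrees of freedom that comes with it, is familiar from shrinkage estimation \cite{brown,stein}.
The term $\varphi_1$ is obtained by an argument of Rissanen's type \cite{rissanen}.

Section~\ref{sec:prelim} defines the rules and the error criteria.
Section~\ref{sec:main} states the results and derives the lower bounds from five lemmas.
The longer proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notation}
We write $x\vee y=\max\{x,y\}$, $x\wedge y=\min\{x,y\}$, $x_+=x\vee0$ and $\E{\xi;\eA}=\E{\xi\mathbf{1}_{\eA}}$.
For a vector or matrix $V$ with $d$ rows, $\ol V$ consists of the first $p$ rows and $\ul V$ of the others.
The entries $T_k$ of a matrix $T\in\mathbb{R}^{(d-p)\times p}$ are indexed by the modes, and $g\circ T=[g_kT_k]$.
The letter $C$ denotes absolute constants, which may change from line to line.
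Constants hidden in $\OO(\cdot)$ may depend on $\Lambda$, $p$ and the potential of Lemma~\ref{lm:potential}, but not on the rule, the step or the current iterate.

\section{Preliminaries}\label{sec:prelim}
\subsection{Distance to the Principal Subspace}
Let $\Theta^{(n)}$ be the diagonal matrix of canonical angles between $\subspan(U^{(n)})$ and $\mathcal{U}_*$, and let
\[
L_n=\N{\sin\Theta^{(n)}}_{\F}^2 .
\]
This is half the squared Frobenius distance between the two orthogonal projectors.
As in \cite{liang}, we pass to $Y^{(n)}=U^{\T}X^{(n)}$ and $V^{(n)}=U^{\T}U^{(n)}$, and put $T^{(n)}=\ul V^{(n)}(\ol V^{(n)})^{-1}$ when the inverse exists.
It exists whenever $L_n<1$.
We have $\N{T^{(n)}}_{\F}=\N{\tan\Theta^{(n)}}_{\F}$, so
\begin{equation}\label{eq:LT}
L_n\le\N{T^{(n)}}_{\F}^2,\qquad\text{and}\qquad \N{T^{(n)}}_{\F}^2\le\frac{L_n}{1-L_n}\quad\text{if }L_n<1.
\end{equation}

\subsection{Learning Rate Rules and Assumptions}
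Throughout, the samples are i.i.d.\ $N(0,\Sigma)$, with $\lambda_d>0$ and $p(d-p)\ge2$.
The initial subspace is uniformly distributed.
The initial guess and all auxiliary randomness form a \emph{seed}, which is independent of the samples.
The seed and $X^{(1)},\dots,X^{(n)}$ generate the $\sigma$-algebra $\fil_n$.
All events are determined by the seed and the samples.

\begin{definition}\label{dfn:rule}
A rule $(\eta_n)_{n\ge1}$ is \emph{admissible} if each $\eta_n$ is $\fil_n$-measurable and there is an $\fil_{n-1}$-measurable $\wtd\eta_n\in[0,\infty)$ with
\begin{equation}\label{eq:adm}
\frac{\wtd\eta_n}{1+\wtd\eta_n\N{X^{(n)}}_2^2}\le\eta_n\le\wtd\eta_n .
\end{equation}
An admissible rule may be designed with full knowledge of $\Sigma$.
It is \emph{data-driven} if the maps from the seed and the samples to $\eta_n$ do not depend on $U$; they may depend on $\Lambda$.
A data-driven rule is \emph{deterministic} if the $\eta_n$ are constants.
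\end{definition}

Every nonnegative rate computed from the past is admissible.
The slack in \eqref{eq:adm} also allows damping by the current sample, of the kind used in \cite{amid}.
For example, AdaOja \cite{henriksen} with $p=1$ and one sample per step takes $\eta_n^{-2}=\eta_{n-1}^{-2}+\N{X^{(n)}(X^{(n)})^{\T}U^{(n-1)}}_2^2$.
It is admissible with $\wtd\eta_n=\eta_{n-1}$.

The following condition is used only in Lemma~\ref{lm:count} and Theorem~\ref{thm:order}. It always holds if $p=1$.
\begin{assumption}\label{asm:spec}
Either $\lambda_1\le2\lambda_p$, or $\lambda_{p+1}+\dots+\lambda_d\ge3\lambda_{p+1}$.
\end{assumption}

\subsection{Two Error Criteria}
For an event $\eH$ of positive probability, define
\[
\cR(\eH)=\limsup_{n\to\infty}\,n\,\E{L_n\mid\eH},\qquad
\cC=\liminf_{N\to\infty}\frac1{\ln N}\sum_{n=0}^{N-1}L_n .
\]
The first is the criterion of \cite{liang}, with sines in place of tangents, which only strengthens a lower bound.
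The second is a random variable. By Fatou's lemma,
\begin{equation}\label{eq:fatou}
\cR(\eH)\ge\liminf_{N\to\infty}\frac1{\ln N}\sum_{n<N}\E{L_n\mid\eH}\ge\E{\cC\mid\eH}.
\end{equation}
So an almost sure lower bound on $\cC$ is a lower bound on $\cR(\eH)$ for every $\eH$.

\section{Main Results}\label{sec:main}
We construct a potential that grows like $\Phi\ln(1/L_n)$, for an explicit constant $\Phi$, and whose expected increase in one step is at most about $L_n$ for every learning rate.
Reducing the error to about $1/N$ then costs an accumulated error of about $\Phi\ln N$.

\subsection{A Single Iteration}\label{ssec:one}
Suppose that $T=T^{(n)}$ satisfies $\N{T}_{\F}\le1$.
Write $Y,\eta,\wtd\eta,T^+$ for the quantities of step $n+1$, and put $z=\ol Y+T^{\T}\ul Y$.
By \eqref{eq:oja}, $T^+=(T+\eta\ul Yz^{\T})(I+\eta\ol Yz^{\T})^{-1}$ whenever the inverse exists.
Since $z^{\T}(I+\eta\ol Yz^{\T})^{-1}=z^{\T}/(1+\eta z^{\T}\ol Y)$, we obtain, as in \cite[Section~4.1]{liang},
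\begin{equation}\label{eq:step}
T^+=T+h\,\Xi,\qquad \Xi=(\ul Y-T\ol Y)z^{\T},\qquad
h=\frac{\eta}{1+\eta z^{\T}\ol Y}=\frac{\wtd\eta}{1+\wtd\eta\chi},\quad |\chi|\le3\N{Y}_2^2 .
\end{equation}
The last form of $h$ follows from \eqref{eq:adm} and $|z^{\T}\ol Y|\le2\N{Y}_2^2$.
With $\Xi_0=\ul Y\,\ol Y^{\T}$,
\begin{equation}\label{eq:moments}
\E{\Xi}=-g\circ T,\qquad \Xi=\Xi_0+\OO(\N{T}_{\F}\N{Y}_2^2).
\end{equation}
The entries of $\Xi_0$ are centered and uncorrelated, with variances $\sigma_k^2$.
Thus, to second order, a function $F$ of $T$ changes on average by $\eta\,\mathcal{A}F-\eta^2\mathcal{N}F$, where
\[
\mathcal{A}F=-\sum_kg_kT_k\frac{\partial F}{\partial T_k},\qquad
\mathcal{N}F=-\frac12\sum_k\sigma_k^2\frac{\partial^2F}{\partial T_k^2}.
\]

\begin{definition}
For a nonempty set $B$ of modes, let
\[
g_B=\max_{k\in B}g_k,\qquad D_B=\sum_{k\in B}\sigma_k^2-2\max_{k\in B}\sigma_k^2 .
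\]
A list of positive numbers is \emph{balanced} if no entry exceeds half of the sum.
A set $B=I\times J$ of modes is a \emph{block} if $D_B>0$ and at least one of $(\lambda_i)_{i\in I}$ and $(\lambda_j)_{j\in J}$ is balanced.
For a nonempty family $\cB$ of disjoint blocks, put
\begin{equation}\label{eq:Phi}
\Phi(\cB)=\min_{c\ge1/(2\gamma_2)}f(c),\qquad f(c)=\sum_{B\in\cB}\frac{D_B\,c^2}{2cg_B-1},
\end{equation}
where a term with zero denominator is $+\infty$.
\end{definition}

A block has at least three modes, so $g_B\ge\gamma_2$ and no denominator is negative.
A subset $B$ of one row or one column is a block as soon as $D_B>0$.
Since $c^2/(2cg_B-1)\ge c/(2g_B)$,
\begin{equation}\label{eq:Phi-low}
\Phi(\cB)\ge\frac1{4\gamma_2}\sum_{B\in\cB}\frac{D_B}{g_B}.
\end{equation}

The first lemma says that one step rarely reduces the error by a large factor, wherever it starts.
\begin{lemma}\label{lm:ball}
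For every admissible rule, almost surely $L_n>0$ and $\E{(L_n/L_{n+1})^{1/4}\mid\fil_n}=\OO(1)$ for all $n$.
\end{lemma}

\begin{lemma}\label{lm:potential}
Let $\Phi=\Phi(\cB)$ and $\varepsilon>0$.
There are finitely many positive definite quadratic forms $Q_r$ and weights $\pi_r\ge0$ with $\sum_r\pi_r=\Phi$ such that $F=-\sum_r\pi_r\ln Q_r$ has the following properties at all $T\ne0$:
\begin{enumerate}
\item $\mathcal{N}F(T)\ge b_0\N{T}_{\F}^{-2}$ for a constant $b_0>0$;
\item $\eta\,\mathcal{A}F(T)-\eta^2\mathcal{N}F(T)\le(1+\varepsilon)\N{T}_{\F}^2$ for every $\eta\ge0$;
\item $\E{F(T+t\,\Xi_0)}<F(T)$ for every $t>0$.
\end{enumerate}
\end{lemma}

Note that $F(T)=-\Phi\ln\N{T}_{\F}^2+\OO(1)$.
The first two properties control steps that are short compared with the current error, and the third controls all other steps.
\begin{lemma}\label{lm:drift}
For this $F$ there are $\theta\in(0,1/(8\Phi)]$ and $\rho\in(0,1]$ such that, for every admissible rule, $0<\N{T^{(n)}}_{\F}\le\rho$ implies
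\[
\E{\exp\left(\theta[F(T^{(n+1)})-F(T^{(n)})]\right)\Bigm|\fil_n}\le1+\theta(1+\varepsilon)^2\N{T^{(n)}}_{\F}^2 .
\]
Here $F(T^{(n+1)})=-\infty$ if $T^{(n+1)}$ is undefined.
\end{lemma}

\subsection{A Pathwise Lower Bound for the Whole Process}
\begin{theorem}\label{thm:path}
Let $\cB$ be a nonempty family of disjoint blocks and let $0<\Phi'<\Phi(\cB)$.
There is a constant $K=K(\Lambda,p,\cB,\Phi')$ such that, for every admissible rule and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_{n=0}^{N-1}L_n\ge\Phi'\ln(NL_0)-K\ln\frac2\delta\qquad\text{for all }N\ge1.
\]
Consequently $\cC\ge\Phi(\cB)$ almost surely, and $\cR(\eH)\ge\Phi(\cB)$ whenever $\prob{\eH}>0$.
\end{theorem}
\begin{proof}
Choose $\varepsilon$ with $(1+\varepsilon)^3=\Phi/\Phi'$, take $F,\theta,\rho$ from Lemmas~\ref{lm:potential} and~\ref{lm:drift}, and put $\theta'=\theta(1+\varepsilon)^3$.
By \eqref{eq:LT} there is $\rho_0\in(0,1)$ such that $L_n\le\rho_0$ implies $\N{T^{(n)}}_{\F}^2\le\rho^2\wedge(1+\varepsilon)L_n$.
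Let $\Psi_n=\exp(\theta F(T^{(n)}))$ if $L_n\le\rho_0$, and let $\Psi_n=0$ otherwise.

If $L_n\le\rho_0$, Lemma~\ref{lm:drift} gives $\E{\Psi_{n+1}\mid\fil_n}\le\Psi_n\exp(\theta'L_n)$.
If $L_n>\rho_0$, Lemma~\ref{lm:ball} gives $\E{\Psi_{n+1}\mid\fil_n}\le K_1$ for a constant $K_1>0$, because $\Psi_{n+1}=\OO(L_{n+1}^{-\theta\Phi})$ and $\theta\Phi\le1/4$.
With $K_2=K_1/(\theta'\rho_0)$, we have in both cases
\[
\E{\Psi_{n+1}+K_2\mid\fil_n}\le(\Psi_n+K_2)\exp(\theta'L_n).
\]
Let $S_n=L_0+\dots+L_{n-1}$.
Given $\fil_0$, the process $(\Psi_n+K_2)\exp(-\theta'S_n)$ is a nonnegative supermartingale.
With probability at least $1-\delta$ it never exceeds $(\Psi_0+K_2)/\delta$.

Now $\Psi_n+K_2$ lies between two positive multiples of $L_n^{-\theta\Phi}$, and $\theta'/(\theta\Phi)=1/\Phi'$.
On the event just described we therefore have, for a constant $c_1>0$,
\[
L_n\exp(S_n/\Phi')\ge c_1\delta^{1/(\theta\Phi)}L_0\qquad\text{for all }n.
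\]
It follows that
\[
\exp(S_{n+1}/\Phi')-\exp(S_n/\Phi')\ge\frac{L_n}{\Phi'}\exp(S_n/\Phi')\ge\frac{c_1}{\Phi'}\,\delta^{1/(\theta\Phi)}L_0 .
\]
Summing over $n<N$ and taking logarithms proves the first claim.
For the others, let $\delta\downarrow0$ and $\Phi'\uparrow\Phi$, and use \eqref{eq:fatou}.
\end{proof}

The \emph{multiplicity} of a mode $(i,j)$ is the product of the multiplicities of $\lambda_i$ and $\lambda_j$.
\begin{corollary}
If every mode has multiplicity at least $\mu\ge3$, then every admissible rule satisfies
\[
\cC\ge\Big(1-\frac2\mu\Big)\min_{c>1/(2\gamma)}\sum_k\frac{c^2\sigma_k^2}{2cg_k-1}\qquad\text{almost surely.}
\]
\end{corollary}
\begin{proof}
Here $\gamma_2=\gamma$. Group the modes by the value of $(\lambda_i,\lambda_j)$.
Each group is a set $I\times J$ with at least two equal eigenvalues on one side, so it is a block, and $D_B\ge(1-2/\mu)\sum_{k\in B}\sigma_k^2$.
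\end{proof}
The sum in the corollary is the classical asymptotic variance of stochastic approximation with $\eta_n=c/n$ \cite{fabian}.
So at high multiplicities even the constant of the best harmonic rate is nearly optimal.

\subsection{Lower Bounds for the Three Classes of Rules}
Let $M$ be the maximum of $\sum_{B\in\cB}D_B/g_B$ over all families of disjoint blocks, with $M=0$ if there is no block.

\begin{lemma}\label{lm:count}
Under Assumption~\ref{asm:spec}, for $\gamma'\in\{\gamma,\gamma_2\}$,
\[
\sum_k\frac{\sigma_k^2}{g_k\vee\gamma'}\le16M+32\,\frac{\lambda_p\lambda_{p+1}}{\gamma'} .
\]
\end{lemma}

\begin{lemma}\label{lm:info}
For every data-driven rule and Haar-almost every $U$, we have $\cC\ge\varphi_1/4$ almost surely.
\end{lemma}

\begin{theorem}\label{thm:order}
Suppose that Assumption~\ref{asm:spec} holds.
\begin{enumerate}
\item For every admissible rule, $\cC\ge\frac1{64}\left(\varphi_2-32\lambda_p\lambda_{p+1}/\gamma_2^2\right)$ almost surely.
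\item For every data-driven rule and Haar-almost every $U$, $\cC\ge\frac1{200}(\varphi_1+\varphi_2)$ almost surely.
\item For every deterministic rule, Haar-almost every $U$ and every event $\eH$ of positive probability, $\cR(\eH)\ge\frac1{200}\prob{\eH}\varphi$.
\end{enumerate}
The first two bounds also hold for $\cR(\eH)$ whenever $\prob{\eH}>0$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:path} and \eqref{eq:Phi-low} give $\cC\ge M/(4\gamma_2)$.
Lemma~\ref{lm:count} then gives $\varphi_2\le64\,\cC+32\lambda_p\lambda_{p+1}/\gamma_2^2$, which is item~1.
Together with Lemma~\ref{lm:info}, this yields $\varphi_1+\varphi_2\le64\,\cC+33\varphi_1\le196\,\cC$, which is item~2.
The last sentence of the theorem follows from \eqref{eq:fatou}.

For item~3 we use the fact that a deterministic schedule can drive two runs at once, which duplicates the smallest gap.
Make a second run with the same seed, the same rates and the same upper parts $\ol Y^{(n)}$, but with independent copies $\ul Y'^{(n)}$ of the lower parts.
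Let its errors be $L_n'$.
Stack the two matrices $T^{(n)}$ into one of size $2(d-p)\times p$, and regard $L_n+L_n'$ as its error.

We check that the proof of Theorem~\ref{thm:path} applies to the stacked process.
Relation \eqref{eq:LT} holds by addition.
Lemma~\ref{lm:ball} holds because a ratio of sums is at most the larger of the two ratios.
Each half obeys \eqref{eq:step}, with the same $\wtd\eta$ and its own $\chi$.
Finally, \eqref{eq:moments} holds, where $\Xi_0$ is now the matrix that belongs to the Gaussian vector $(\ol Y,\ul Y,\ul Y')$.
The spectrum of this vector has each of $\lambda_{p+1},\dots,\lambda_d$ twice, so its second smallest gap is $\gamma$.
The proofs of Lemma~\ref{lm:drift} and Theorem~\ref{thm:path} use nothing else about the iteration.
Apply them with the potential of this doubled spectrum and with two copies of a family that attains $M$. We get
\[
\liminf_{N\to\infty}\frac1{\ln N}\sum_{n<N}(L_n+L_n')\ge\frac{M}{2\gamma}\qquad\text{almost surely.}
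\]

Let $\eH'$ be the counterpart of $\eH$ for the second run.
Given the seed and the upper parts, $\eH$ and $\eH'$ are independent and equally likely.
Hence $\prob{\eH\cap\eH'}\ge\prob{\eH}^2$ by Jensen's inequality.
As in \eqref{eq:fatou},
\[
2\,\prob{\eH}\cR(\eH)\ge\limsup_{n\to\infty}n\,\E{L_n+L_n';\eH\cap\eH'}\ge\prob{\eH}^2\frac M{2\gamma}.
\]
Lemmas~\ref{lm:count} and~\ref{lm:info} now give $\varphi\le16M/\gamma+32\varphi_1\le(64+128)\,\cR(\eH)/\prob{\eH}$.
\end{proof}

\subsection{A Feedback Rule that Removes the Smallest Gap}
Let $k_1=(p+1,p)$ be the slowest mode. Define weights by
\begin{equation}\label{eq:weights}
a_k=\frac1{g_k},\qquad\text{except that}\quad a_{k_1}=\frac{7\gamma_2\varphi_2}{\sigma_{k_1}^2}\quad\text{if }\gamma<\gamma_2 .
\end{equation}

\begin{algo}\label{alg}
The parameters are $t_0>0$ and an integer $m_0$. Use $\eta_n=t_0/m_0$ for $n\le m_0$.
For $l=0,1,\dots$, stage $l$ consists of the steps $m<n\le3m$, where $m=3^lm_0$.
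\begin{enumerate}
\item Compute the eigenvectors $\what u_1,\dots,\what u_d$ of $\what\Sigma=\frac1m\sum_{n\le m}X^{(n)}(X^{(n)})^{\T}$, in decreasing order of the eigenvalues.
\item Draw $\tau_1,\tau_2$ independently and uniformly from $\{0,\dots,m-1\}$.
\item In the \emph{active} steps $m+\tau_1<n\le m+\tau_1+\tau_2$, use
\begin{equation}\label{eq:feedback}
\eta_n=\frac1{8\gamma_2m}+\frac1{8\varphi_2}\sum_{k=(i,j)}a_k\left(\what u_i^{\T}U^{(n-1)}(U^{(n-1)})^{\T}\what u_j\right)^2 .
\end{equation}
In the other steps of the stage, use $\eta_n=0$.
\end{enumerate}
\end{algo}

This rule stores a $d\times d$ matrix, and we do not propose it for practical use.
Its purpose is to show that $\gamma_2$ cannot be replaced by $\gamma$ in the lower bounds.

\begin{theorem}\label{thm:upper}
For every $\Lambda$ and $\delta\in(0,1/2]$ there are $t_0,m_0$ with the following property.
For every $U$, there is an event $\eH$ with $\prob{\eH}\ge1-\delta$ on which the data-driven rule of Algorithm~\ref{alg} satisfies
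\[
\cR(\eH)\le\limsup_{n\to\infty}n\,\E{\N{\tan\Theta^{(n)}}_{\F}^2\mid\eH}\le C\Big(\varphi_1+\varphi_2\ln\frac{2\gamma_2}\gamma\Big).
\]
If the rule uses $\Sigma$ in place of $\what\Sigma$, the right-hand side can be replaced by $C\varphi_2$.
\end{theorem}

The last bound stays bounded as $\gamma\to0$ with $\gamma_2$ fixed, so it can lie far below $\off$.
A data-driven rule can have one particular $U$ built in, which is why a null set of $U$ must be excluded in Theorem~\ref{thm:order}.

\subsection{Two Spectra that Differ in One Eigenvalue}
Let $p=1$, $d\ge6$, $\lambda_1=1$, $\lambda_2=1-d^{-1/2}$ and $\lambda_4=\dots=\lambda_d=1/2$.
For both choices of $\lambda_3$ below, $\off\le4d$ and $\varphi\ge(d-3)\sqrt d$.
\begin{itemize}
\item Let $\lambda_3=\lambda_2$. Then $\gamma_2=d^{-1/2}$, and the block $B=\{4,\dots,d\}\times\{1\}$ has $D_B/g_B=d-5$.
By Theorem~\ref{thm:path} and \eqref{eq:Phi-low}, every admissible rule has $\cR(\eH)\ge(d-5)\sqrt d/4$ on every event of positive probability.
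\item Let $\lambda_3=1/2$. By Theorem~\ref{thm:order}, deterministic rules still have $\cR(\eH)\ge(d-3)\sqrt d/400$ if $\prob{\eH}\ge1/2$.
But now $\gamma_2=1/2$, $\varphi_1\le d$ and $\varphi_2\le2d$, so Algorithm~\ref{alg} attains $\cR(\eH)\le Cd\ln d$.
\end{itemize}
For $p=1$ the loss of order $\sqrt d$ is the largest possible, since the Cauchy--Schwarz inequality gives $\varphi\le\sqrt{(d-1)\varphi_1\off}\le\sqrt{d-1}\,\off$.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Lemma~\ref{lm:ball}}
We have $L_0>0$ almost surely. Suppose that $L_n>0$.
Let $\mathcal{V}$ and $\mathcal{V}^+$ be the subspaces before and after step $n+1$, let $P$ be the orthogonal projector onto $\mathcal{V}$, and write $X=X^{(n+1)}$.
Whatever the learning rate is,
\[
\mathcal{V}\cap X^\perp\subseteq\mathcal{V}^+\subseteq\mathcal{V}+\mathbb{R}X .
\]

If $d-p\ge2$, take a unit vector $u\in\mathcal{U}_*$ farthest from $\mathcal{V}$, and put $v=(I-P)u$ and $y=(I-P)X$.
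Then $\N{v}_2^2\ge L_n/p$, and the second inclusion gives $L_{n+1}\ge\dist(u,\mathcal{V}^+)^2\ge\dist(v,\mathbb{R}y)^2$.
Choose a unit vector $w\in\mathcal{V}^\perp$ orthogonal to $v$.

If $d-p=1$, then $p\ge2$. Put $v=Pu_d$ and $y=PX$.
Then $\N{v}_2^2=L_n$, and $L_{n+1}$ is the squared length of the projection of $u_d$ onto $\mathcal{V}^+$.
The first inclusion gives $L_{n+1}\ge\dist(v,\mathbb{R}y)^2$.
Choose a unit vector $w\in\mathcal{V}$ orthogonal to $v$.

In both cases $w$ depends only on the past, and
\[
L_{n+1}\ge\N{v}_2^2\sin^2\angle(v,y)\ge\frac{L_n}p\,\frac{(w^{\T}X)^2}{\N{X}_2^2}.
\]
The variable $w^{\T}X$ is Gaussian with variance at least $\lambda_d$.
So $L_{n+1}>0$ almost surely, and by H\"older's inequality
\[
\E{\N{X}_2^{1/2}|w^{\T}X|^{-1/2}}\le\E{\N{X}_2^{3/2}}^{1/3}\E{|w^{\T}X|^{-3/4}}^{2/3}=\OO(1).
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lm:potential}}
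Given positive numbers $(\alpha_i)_{i>p}$ and $(\beta_j)_{j\le p}$, put for $k=(i,j)$
\[
s_k=\alpha_i\beta_j,\qquad s=\sum_ks_k,\qquad a_k=\frac{s_k}{\sigma_k^2},\qquad Q(T)=\sum_ka_kT_k^2 .
\]
In this subsection $a_k$ has this meaning, and not that of \eqref{eq:weights}.
Call $Q$ \emph{transient} if $s>2\max_ks_k$ and at least one of the lists $\alpha,\beta$ is balanced.

\emph{Derivatives.} For $F_Q=-\ln Q$, differentiation gives
\[
\mathcal{A}F_Q=\frac2Q\sum_ka_kg_kT_k^2,\qquad \mathcal{N}F_Q=\frac1{Q^2}\sum_ka_k(s-2s_k)T_k^2 .
\]
Let $Q$ be transient. Then $F_Q$ has property~1. For every real $b$ and every $\eta\ge0$,
\begin{align}
\eta\,\mathcal{A}F_Q-\eta^2\mathcal{N}F_Q
&=2b\eta+\sum_k\frac{a_kT_k^2}Q\Big[2(g_k-b)\eta-(s-2s_k)\frac{\eta^2}Q\Big]\notag\\
&\le2b\eta+\sum_k\frac{a_k(g_k-b)_+^2}{s-2s_k}\,T_k^2,\label{eq:form}
\end{align}
where we have maximized each bracket over $\eta\ge0$.

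\emph{Steps of any length.} Next we show that $F_Q$ has property~3 if $Q$ is transient.
By symmetry between rows and columns, we may assume that $\alpha$ is balanced.
Condition on $\ol Y\ne0$, and write $Y_i=\lambda_i^{1/2}\xi_i$ for $i>p$, so that $\xi$ is standard Gaussian.
Completing squares gives
\[
W(\xi):=Q(T+t\,\Xi_0)=c_0+c_1\sum_i\alpha_i(\xi_i-\xi_i^0)^2,\qquad c_0\ge0,\quad c_1=t^2\sum_j\beta_jY_j^2/\lambda_j>0 .
\]
If $c_0>0$, the Laplacian of $\ln W$ is
\[
\frac{2c_1\sum_i\alpha_i}W-\frac{4c_1^2\sum_i\alpha_i^2(\xi_i-\xi_i^0)^2}{W^2}\ge\frac{2c_1}W\Big(\sum_i\alpha_i-2\max_i\alpha_i\Big)\ge0 .
\]
So $\ln W$ is subharmonic. For $c_0=0$ the same holds by taking a decreasing limit.
The mean of $\ln W$ over each sphere centered at the origin is therefore at least $\ln W(0)=\ln Q(T)$, and it tends to infinity with the radius.
Hence the Gaussian mean of $\ln W$ is strictly larger than $\ln Q(T)$.
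Averaging over $\ol Y$ gives property~3.

Properties~1 and~3 pass to nonzero nonnegative combinations.
It remains to combine transient forms so that the terms $2b\eta$ in \eqref{eq:form} cancel.

\emph{Choice of the forms.} Let $c$ attain the minimum in \eqref{eq:Phi}, and put $w_B=c/(2cg_B-1)$. Then
\[
f(c)=\sum_BD_B\,cw_B,\qquad f'(c)=\sum_BD_B(2w_B-2g_Bw_B^2)\ge0 .
\]
Either $f'(c)=0$ or $c=1/(2\gamma_2)$, so $2\gamma_2cf'(c)=f'(c)$.
Let $\omega>0$ be small. The constants in $\OO(\omega)$ below do not depend on $\omega$.

For $B=I\times J\in\cB$, define $Q_B$ by $\alpha_i=\lambda_i$ on $I$ and $\alpha_i=\omega\lambda_i$ off $I$, and by $\beta_j=\lambda_j$ on $J$ and $\beta_j=\omega\lambda_j$ off $J$.
Then $a_k=1$ on $B$, and $a_k\le\omega$ elsewhere.
For small $\omega$ the maxima of $\alpha$ and $\beta$ are attained on $I$ and $J$.
So $s-2s_k\ge D_B$ for all $k$, and $Q_B$ is transient.
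Take $b_B=g_B-1/w_B$ and $\pi_B=D_Bw_B^2$.
Since $(g_k-b_B)_+\le1/w_B$ on $B$, inequality \eqref{eq:form} gives
\begin{equation}\label{eq:QB}
\pi_B(\eta\,\mathcal{A}-\eta^2\mathcal{N})F_{Q_B}\le2\pi_Bb_B\eta+\sum_{k\in B}T_k^2+\OO(\omega)\N{T}_{\F}^2 .
\end{equation}

The gaps $\gamma$ and $\gamma_2$ belong to a pair of modes in a common column or row.
In the column case, define $Q_0$ by $\alpha_{p+1}=\alpha_{p+2}=\beta_p=1$.
In the row case, take $\alpha_{p+1}=\beta_{p-1}=\beta_p=1$.
All other $\alpha_i,\beta_j$ equal $\omega$.
The list with two ones is balanced, and $s>2$ because a third mode exists. So $Q_0$ is transient.
On the pair, $(g_k-\gamma_2)_+=0$.
Off the pair, $a_k=\OO(\omega)$ and $s-2s_k\ge1$.
With $b=\gamma_2$ and $\pi_0=cf'(c)$, inequality \eqref{eq:form} gives
\begin{equation}\label{eq:Q0}
\pi_0(\eta\,\mathcal{A}-\eta^2\mathcal{N})F_{Q_0}\le f'(c)\eta+\OO(\omega)\N{T}_{\F}^2 .
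\end{equation}

Add \eqref{eq:Q0} and the inequalities \eqref{eq:QB}.
The terms linear in $\eta$ cancel, because $\sum_B2\pi_Bb_B=-f'(c)$.
The blocks are disjoint, so property~2 holds for small $\omega$. Finally,
\[
\pi_0+\sum_B\pi_B=\sum_BD_B\left[2cw_B-(2cg_B-1)w_B^2\right]=\sum_BD_B\,cw_B=\Phi ,
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lm:drift}}
Condition on $\fil_n$ and use the notation of Section~\ref{ssec:one}. Put
\[
r=\N{T}_{\F}\le1,\qquad t=\wtd\eta/r,\qquad \ell=F(T^+)-F(T),\qquad\theta_0=1/(8\Phi).
\]
The case $t=0$ is trivial.
By \eqref{eq:LT}, $r^2\le2L_n$ and $\N{T^+}_{\F}^2\ge L_{n+1}$, so $\exp(2\theta_0\ell)=\OO((L_n/L_{n+1})^{1/4})$.
Lemma~\ref{lm:ball} and the convexity of the exponential function give
\begin{equation}\label{eq:UI}
\E{\exp(2\theta_0\ell)}=\OO(1),\qquad \frac{\exp(\theta\ell)-1}\theta\le\frac{\exp(\theta_0\ell)}{\theta_0}\quad\text{for }0<\theta\le\theta_0 .
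\end{equation}

\emph{Short steps.} Let $t\le\zeta$, where $\zeta$ is small, and let $\eQ=\{\N{Y}_2^2\le t^{-1/2}\}$.
On $\eQ$, \eqref{eq:step} gives
\[
T^+-T=\wtd\eta\,\Xi+\OO(\wtd\eta^2\N{Y}_2^4),\qquad \N{T^+-T}_{\F}=\OO(rt\N{Y}_2^2)\le r/2 .
\]
The derivatives of $F$ of order $j\ge1$ are homogeneous of degree $-j$.
Hence on $\eQ$ we have $\ell=\OO(t\N{Y}_2^2)=\OO(1)$, and Taylor's formula with \eqref{eq:moments} yields
\[
\frac{\exp(\theta\ell)-1}\theta=\wtd\eta\,\langle\nabla F(T),\Xi\rangle+\frac{\wtd\eta^2}2\nabla^2F(T)[\Xi_0,\Xi_0]+\OO\left(t^2(r+t+\theta)(1+\N{Y}_2^8)\right).
\]
The probability of $\eQ^{\mathrm c}$ vanishes faster than any power of $t$.
By \eqref{eq:UI} and the Cauchy--Schwarz inequality, the expectation of the left-hand side over $\eQ^{\mathrm c}$ is at most $\OO(t^3)$.
The expectations of the two leading terms on the right over $\eQ^{\mathrm c}$ are also $\OO(t^3)$. Therefore
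\[
\frac{\E{\exp(\theta\ell)}-1}\theta\le\wtd\eta\,\mathcal{A}F-\wtd\eta^2\mathcal{N}F+\OO(t^2(r+t+\theta)).
\]
By property~1, $\wtd\eta^2\mathcal{N}F\ge b_0t^2$.
Fix $\zeta$ so small that the remainder is at most $\frac\varepsilon{1+\varepsilon}b_0t^2$ whenever $r,t,\theta\le\zeta$.
Then the right-hand side is at most $\wtd\eta\,\mathcal{A}F-\wtd\eta^2\mathcal{N}F/(1+\varepsilon)$.
By property~2, applied to the rate $\wtd\eta/(1+\varepsilon)$, this is at most $(1+\varepsilon)^2r^2$.

\emph{Long steps.} With $\zeta$ fixed, we claim that $\E{\exp(\theta\ell)}\le1$ for all $t\ge\zeta$, provided that $\theta$ and $r$ are small enough.
Otherwise there is a sequence of counterexamples, indexed by $\nu$, with $\theta_\nu\to0$ and $r_\nu\to0$.
We realize all of them with the same sample $Y$.
After passing to a subsequence, $T_\nu/r_\nu\to T_\infty$ and $t_\nu\to t_\infty\in[\zeta,\infty]$.
By \eqref{eq:moments}, $\Xi_\nu\to\Xi_0$.

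If $t_\infty<\infty$, then $\wtd\eta_\nu\to0$, so $h_\nu/r_\nu\to t_\infty$.
The difference $F(T^+)-F(T)$ is unchanged when both arguments are divided by $r_\nu$.
Thus, almost surely, $\ell_\nu\to\ell_\infty:=F(T_\infty+t_\infty\Xi_0)-F(T_\infty)$.
By property~3, $\E{\ell_\infty}<0$.

If $t_\infty=\infty$, then $|h_\nu|/r_\nu\ge(1/t_\nu+3r_\nu\N{Y}_2^2)^{-1}\to\infty$ by \eqref{eq:step}.
Almost surely no entry of $\Xi_0$ vanishes, so $\N{T_\nu^+}_{\F}/r_\nu\to\infty$ and $\ell_\nu\to\ell_\infty:=-\infty$.

In both cases the variables $(\exp(\theta_\nu\ell_\nu)-1)/\theta_\nu$ have positive expectations and converge to $\ell_\infty$ almost surely.
By \eqref{eq:UI} their positive parts are bounded in $L^2$.
Fatou's lemma then gives $\E{\ell_\infty}\ge0$, a contradiction.

Any $\theta$ and $\rho$ that are small enough for both ranges of $t$ prove the lemma. \qed

\subsection{Proof of Lemma~\ref{lm:count}}
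Write $\what g_k=g_k\vee\gamma'$.
Let $\mathcal{K}$ be a subset of one row or column on which $\sigma_k^2\le\sigma_*^2$ and $\what g_k\ge g_*$.
Split it into the nonempty sets among $B_l=\{k\in\mathcal{K}:2^lg_*\le\what g_k<2^{l+1}g_*\}$, $l\ge0$.
Since $g_{B_l}<2^{l+1}g_*$,
\begin{equation}\label{eq:line}
\sum_{k\in\mathcal{K}}\frac{\sigma_k^2}{\what g_k}\le\sum_l\frac{D_{B_l}+2\sigma_*^2}{2^lg_*}\le2\sum_l\frac{(D_{B_l})_+}{g_{B_l}}+\frac{4\sigma_*^2}{g_*}.
\end{equation}
The sets with $D_{B_l}>0$ are disjoint blocks.

Let $J_0=\{j\le p:\lambda_j\le2\lambda_p\}$.
Apply \eqref{eq:line} to each column $j\in J_0$, with $\sigma_*^2=\sigma_{(p+1,j)}^2$ and $g_*=\what g_{(p+1,j)}$.
Then apply it to $\{p+1\}\times J_0$, with $\sigma_*^2=2\lambda_p\lambda_{p+1}$ and $g_*=\gamma'$. This gives
\[
\sum_{j\in J_0}\sum_{i>p}\frac{\sigma_{(i,j)}^2}{\what g_{(i,j)}}
\le2M+4\sum_{j\in J_0}\frac{\sigma_{(p+1,j)}^2}{\what g_{(p+1,j)}}
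\le10M+32\,\frac{\lambda_p\lambda_{p+1}}{\gamma'} .
\]

If some column $j$ is not in $J_0$, then $\lambda_{\rm tail}:=\sum_{i>p}\lambda_i\ge3\lambda_{p+1}$ by Assumption~\ref{asm:spec}.
The whole column is then a block $B$ with $D_B\ge\lambda_j\lambda_{\rm tail}/3$, and its gaps lie in $(\lambda_j/2,\lambda_j)$.
It contributes at most $2\lambda_{\rm tail}\le6D_B/g_B$.
All such columns together contribute at most $6M$. \qed

\subsection{Proof of Lemma~\ref{lm:info}}
Let $U_0$ be Haar distributed, and let $\vartheta$ be independent and uniform on $[0,2\pi)$.
Obtain $U$ from $U_0$ by rotating columns $p$ and $p+1$ through the angle $\vartheta$. Then $U$ is Haar distributed.
By Fubini's theorem it suffices to fix $U_0$ and the seed, and to prove the claim for almost every $\vartheta$.

Let $P_\vartheta$ be the projector onto $\mathcal{U}_*$, and let $\phi_\vartheta$ be the density of one sample.
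Let $\what\vartheta_n$ be a measurable minimizer of $\N{P_{\vartheta'}-U^{(n)}(U^{(n)})^{\T}}_{\F}$ over $\vartheta'$.
Since the rule is data-driven, $\what\vartheta_n$ is a function of the first $n$ samples alone.
The identity $\N{P_\vartheta-P_{\vartheta'}}_{\F}^2=2\sin^2(\vartheta-\vartheta')$ and the triangle inequality give
\begin{equation}\label{eq:angle}
\sin^2(\what\vartheta_n-\vartheta)\le4L_n .
\end{equation}
With $\beta=\gamma/(\lambda_p\lambda_{p+1})$ and $Y=U^{\T}X$, a direct computation shows that
\begin{equation}\label{eq:lr}
\ln\frac{\phi_\vartheta(X)}{\phi_{\vartheta+t}(X)}=\frac\beta2\left[(Y_p^2-Y_{p+1}^2)\sin^2t-2Y_pY_{p+1}\sin t\cos t\right].
\end{equation}
Under $\phi_\vartheta$, this has mean $\sin^2t/(2\varphi_1)$ and variance $\OO(\sin^2t)$.

Consider three joint densities of the first $N$ samples:
\[
p_N=\prod_{n\le N}\phi_\vartheta(X^{(n)}),\qquad
\what p_N=\prod_{n\le N}\phi_{\what\vartheta_{n-1}}(X^{(n)}),\qquad
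\ol p_N=\frac1{2\pi}\int_0^{2\pi}\prod_{n\le N}\phi_{\vartheta'}(X^{(n)})\,\mathrm{d}\vartheta' .
\]
Under the mixture law, $\what p_N/\ol p_N$ is a nonnegative martingale.
So for almost every $\vartheta$ it is bounded almost surely.

Let $A_N$ and $B_N$ be the sums of $Y_p^2-Y_{p+1}^2$ and of $Y_pY_{p+1}$ over the first $N$ samples.
Almost surely $A_N/N\to\gamma$, and $B_N^2/N=\oo(\ln N)$ by the law of the iterated logarithm.
By \eqref{eq:lr} and the inequality $2|B_N\sin t|\le\frac12A_N\sin^2t+2B_N^2/A_N$, for large $N$,
\[
\frac{\ol p_N}{p_N}\le\exp\Big(\frac{\beta B_N^2}{A_N}\Big)\frac1{2\pi}\int_0^{2\pi}\exp\Big(-\frac{\beta A_N}4\sin^2t\Big)\mathrm{d}t=N^{-1/2+\oo(1)} .
\]
Hence $\ln(p_N/\what p_N)\ge(\frac12-\oo(1))\ln N$ almost surely.

On the other hand, let $v_N=\sum_{n<N}\sin^2(\what\vartheta_n-\vartheta)$.
By \eqref{eq:lr}, $\ln(p_N/\what p_N)-v_N/(2\varphi_1)$ is a martingale with predictable variation $\OO(v_N)$.
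Almost surely it converges if $v_N$ stays bounded, and it is $\oo(v_N)$ otherwise.
It follows that $\liminf v_N/\ln N\ge\varphi_1$, and \eqref{eq:angle} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
The algorithm and the law of the initial subspace are equivariant under rotations, so we may take $U=I$.
With the weights \eqref{eq:weights}, define
\[
\what g_k=g_k\vee\gamma_2,\quad s_k=a_k\sigma_k^2,\quad s=\sum_ks_k,\quad Q(x)=\sum_ka_kx_k^2,\quad R(x)=\sum_ka_k\what g_kx_k^2,
\]
and put $\kappa=1/(8\varphi_2)$, $\theta=1/7$ and $\Gamma=\gamma_2/\gamma$.
Since $\gamma_2\varphi_2=\sum_k\sigma_k^2/\what g_k$, we have
\begin{equation}\label{eq:basic}
\kappa s\le\gamma_2,\qquad R(x)\ge\N{x}_{\F}^2,\qquad R(x)\ge\gamma_2Q(x),\qquad\text{and}\quad\kappa s_{k_1}=\tfrac78\gamma_2\ \text{ if }\gamma<\gamma_2 .
\end{equation}

Consider the stage that starts at time $m$.
Let $q=\varphi_2/(\gamma_2m)$ and $\eG=\{\N{\what\Sigma-\Lambda}_2\le\rho\}$, where $\rho$ is a small constant fixed in Step~1.
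On $\eG$, let $\what T$ be the $T$-matrix of $\subspan(\what u_1,\dots,\what u_p)$, and put
\[
Z=2\gamma_2q+\frac5{\gamma_2}\sum_ka_kg_k^2\what T_k^2 .
\]
First-order perturbation of the invariant subspace gives $\what T_{(i,j)}=\what\Sigma_{ij}/g_{(i,j)}+\OO(\N{\what\Sigma-\Lambda}_2^2)$ on $\eG$.
Also $\E{\what\Sigma_{ij}^2}=\sigma_{(i,j)}^2/m$ and $\E{\N{\what\Sigma-\Lambda}_2^4}=\OO(m^{-2})$.
Thus $\E{\what T_k^2;\eG}\le2\sigma_k^2/(g_k^2m)$ for large $m$, and by \eqref{eq:basic}
\begin{equation}\label{eq:offline}
\begin{gathered}
\E{\N{\what T}_{\F}^2;\eG}\le\frac{2\off}m,\qquad \E{Q(\what T);\eG}\le16\Gamma^2q,\qquad \E{Z;\eG}\le\frac{82\varphi_2}m,\\
\E{Z^{1+\theta};\eG}=\OO(m^{-1-\theta}),\qquad\prob{\eG^{\mathrm c}}=\OO(m^{-1}).
\end{gathered}
\end{equation}

\emph{Step 1: one active step.}
For the current iterate $T$, put $x=T-\what T$ and $W=Q(x)+q$.
Let $W^+$ be the value of $W$ after an active step, capped at a level $w_0$, and equal to $w_0$ if $T^+$ is undefined.
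We claim that, for small $\rho,w_0>0$ depending only on $\Lambda$ and $p$,
\begin{equation}\label{eq:active}
\E{(W^+/W)^\theta}\le1+\theta\kappa\left[Z-\tfrac18R(x)\right]\qquad\text{on }\eG\cap\{W<w_0\}.
\end{equation}
The expectation is over the new sample. In this step, $\oo(\cdot)$ refers to $\rho,w_0\to0$, uniformly in $m$.

We first evaluate \eqref{eq:feedback}.
If $\gamma<\gamma_2$, then $\lambda_p$ and $\lambda_{p+1}$ are simple.
So in all cases $a_{(i,j)}$ depends only on $(\lambda_i,\lambda_j)$.
Let $P(T)$ be the projector onto the subspace represented by $T$, and let $\what\Pi_\lambda=\sum_{i:\lambda_i=\lambda}\what u_i\what u_i^{\T}$.
As $\what u_i^{\T}P(\what T)\what u_j=0$ for every mode, the sum in \eqref{eq:feedback} is a weighted sum of the terms $\N{\what\Pi_\lambda[P(T)-P(\what T)]\what\Pi_{\lambda'}}_{\F}^2$ over distinct eigenvalues $\lambda\le\lambda_{p+1}$ and $\lambda'\ge\lambda_p$.
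Each $\what\Pi_\lambda$ is within $\oo(1)$ of the spectral projector of $\Lambda$, and by smoothness
\[
P(T)-P(\what T)=\begin{bmatrix}0&x^{\T}\\x&0\end{bmatrix}+\oo(\N{x}_{\F}).
\]
The sum is therefore $(1+\oo(1))Q(x)$.
Hence $\eta=\kappa'W$, where $\kappa'=(1+\oo(1))\kappa$ does not depend on the new sample.

On $\eQ=\{\N{Y}_2^2\le W^{-1/4}\}$, \eqref{eq:step} gives $T^+-T=\eta\,\Xi+\OO(W^2\N{Y}_2^4)$.
Put $u=[Q(T^+-\what T)-Q(x)]/W$. On $\eQ$ we have $u=\OO(W^{1/2}\N{Y}_2^2)=\oo(1)$, and so
\[
(W^+/W)^\theta\le1+\theta u-\tfrac12\theta(1-\theta)u^2+\OO(W^{3/2}\N{Y}_2^6).
\]
On $\eQ^{\mathrm c}$ we have $W^+/W\le w_0/W$, and $\prob{\eQ^{\mathrm c}}$ vanishes faster than any power of $W$.
By \eqref{eq:moments},
\[
\E{u;\eQ}=-2\kappa'\sum_ka_kg_kx_k(x_k+\what T_k)+\kappa'^2sW+\oo(W),\qquad
\E{u^2;\eQ}=4\kappa'^2\sum_ka_ks_kx_k^2+\oo(W).
\]
Therefore
\[
\frac{\E{(W^+/W)^\theta}-1}{\theta\kappa'}\le\sum_ka_kx_k^2\Big[-2g_k+\kappa s-\frac{12}7\kappa s_k\Big]-2\sum_ka_kg_kx_k\what T_k+\kappa sq+\oo(W).
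\]
If $g_k\ge\gamma_2$, the bracket is at most $-g_k$, by \eqref{eq:basic}.
Otherwise $k=k_1$, and the bracket is at most $\gamma_2-\frac32\gamma_2$; here the contraction comes entirely from the noise.
So every bracket is at most $-\what g_k/2$.
Using $2|g_kx_k\what T_k|\le\frac14\what g_kx_k^2+4g_k^2\what T_k^2/\gamma_2$, we bound the right-hand side by
\[
-\frac14R(x)+\frac4{\gamma_2}\sum_ka_kg_k^2\what T_k^2+\gamma_2q+\oo(W).
\]
Since $\gamma_2W\le R(x)+\gamma_2q$ and $\kappa'/\kappa=1+\oo(1)$, this proves \eqref{eq:active}.
We now fix $\rho$ and $w_0$, and take $m_0$ so large that $q<w_0$ and \eqref{eq:offline} holds in every stage.

\emph{Step 2: one stage.}
Condition on the history up to time $m$, excluding the draws $\tau_1,\tau_2$ of this and later stages.
Suppose that $\eG$ holds and that $T^{(m)}$ is defined.
Starting from $T_0=T^{(m)}$, let $T_1,\dots,T_m$ be the iterates that $m$ active steps would produce from the samples following time $m+\tau_1$.
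This chain is independent of $(\tau_1,\tau_2)$, and the actual iterates are
\begin{equation}\label{eq:clock}
T^{(n)}=T_{t(n)},\qquad t(n)=\tau_2\wedge(n-m-\tau_1)_+,\qquad m\le n\le3m .
\end{equation}
Define $x_t$ and $W_t$ from $T_t$ as in Step~1.
Let $\nu$ be the first $t$ at which $W_t\ge w_0$ or $T_t$ is undefined, with $\nu=\infty$ if there is none.
If $1\le\nu\le m$, put $W_\nu=w_0$.

By \eqref{eq:active} and Jensen's inequality, the conditional mean of $\ln(W_{t+1}/W_t)$ is at most $\kappa[Z-R(x_t)/8]$ for $t<\nu$.
Summing over $t$ and using $W_t\ge q$, we get
\begin{equation}\label{eq:stage-cost}
\frac1m\E{\sum_{t<\nu\wedge m}R(x_t)}\le8Z+\frac{64\varphi_2}m\ln\frac{W_0}q .
\end{equation}
Next, \eqref{eq:basic} gives $Z-R(x)/8\le2Z-\gamma_2W/8$, and $\sup_{W>0}W^\theta(2Z-\gamma_2W/8)=\OO(Z^{1+\theta})$.
By \eqref{eq:active}, the conditional mean of $W_{t+1}^\theta-W_t^\theta$ is thus at most $\OO(Z^{1+\theta})$ for $t<\nu$.
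Markov's inequality for $W_{\nu\wedge m}^\theta$ gives
\begin{equation}\label{eq:stage-exit}
\prob{\nu\le m}\le w_0^{-\theta}\left[W_0^\theta+\OO(mZ^{1+\theta})\right].
\end{equation}

\emph{Step 3: all stages.}
For a small $w_1>0$, let $\eA_0$ be the event that $T^{(m_0)}$ is defined and $Q(T^{(m_0)})\le w_1$.
With $m,q,\eG,\nu$ referring to stage $l$, let $\eA_{l+1}=\eA_l\cap\eG\cap\{\nu>m\}$, and let $\eH=\bigcap_l\eA_l$. Put
\[
y_l=\frac1q\E{Q(T^{(m)});\eA_l},\qquad \ol R_l=\frac1m\E{\sum_{t<\nu\wedge m}R(x_t);\eA_l\cap\eG}.
\]
We have $W_0\le q+2Q(T^{(m)})+2Q(\what T)$.
By \eqref{eq:offline}, \eqref{eq:stage-cost} and Jensen's inequality,
\begin{equation}\label{eq:Rl}
\ol R_l\le\frac{C\varphi_2}m\ln(1+2y_l+32\Gamma^2).
\end{equation}
The stage ends at $T_{\tau_2}$, where $\tau_2$ is uniform and independent of the chain.
Moreover $Q(T_t)\le2R(x_t)/\gamma_2+2Q(\what T)$, and $q$ is divided by $3$ in the next stage. Hence
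\[
y_{l+1}\le\frac3q\Big(\frac{2\ol R_l}{\gamma_2}+32\Gamma^2q\Big)\le C\ln(1+2y_l+32\Gamma^2)+96\Gamma^2\le\frac{y_l}2+C\Gamma^2 .
\]
It follows that
\begin{equation}\label{eq:yl}
\limsup_{l\to\infty}y_l\le C\Gamma^2,\qquad qy_l\le6^{-l}w_1+\OO(m^{-1}).
\end{equation}

By \eqref{eq:offline}, \eqref{eq:stage-exit} and Jensen's inequality, $\prob{\eA_l\setminus\eA_{l+1}}=\OO((qy_l)^\theta+m^{-\theta})$.
By \eqref{eq:yl}, the sum of these probabilities is $\OO(w_1^\theta+m_0^{-\theta})$, with a constant independent of $t_0$.
Fix $w_1$ so that the sum is at most $\delta/2$ for all large $m_0$.

To control $\eA_0$, note that $\subspan(\exp(t_0\Lambda)U^{(0)})\to\mathcal{U}_*$ almost surely as $t_0\to\infty$.
Fix $t_0$ so that this subspace has $Q<w_1/2$ with probability at least $1-\delta/4$.
The product of the $m_0$ independent matrices $I+\frac{t_0}{m_0}X^{(n)}(X^{(n)})^{\T}$ has mean $(I+\frac{t_0}{m_0}\Lambda)^{m_0}$.
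For fixed $t_0$ its variance is of order at most $1/m_0$, because each factor has variance of order $1/m_0^2$.
So the product tends to $\exp(t_0\Lambda)$ in probability, and $\prob{\eA_0}\ge1-\delta/2$ for large $m_0$.
Thus $\prob{\eH}\ge1-\delta$.

\emph{Step 4: the error at every time.}
In \eqref{eq:clock}, $t(3m)$ is uniform on $\{0,\dots,m-1\}$.
For the other $n$, the variable $t(n)$ takes each positive value with probability at most $2/m$.
Since $\N{T_t}_{\F}^2\le2R(x_t)+2\N{\what T}_{\F}^2$, we obtain from \eqref{eq:offline}
\begin{align*}
\E{\N{T^{(3m)}}_{\F}^2;\eA_{l+1}}&\le2\ol R_l+\frac{4\off}m,\\
\E{\N{T^{(n)}}_{\F}^2;\eA_{l+1}}&\le\E{\N{T^{(m)}}_{\F}^2;\eA_l}+4\ol R_l+\frac{4\off}m\qquad(m\le n\le3m).
\end{align*}
Insert the first inequality for stage $l-1$ into the second, and use \eqref{eq:Rl} and \eqref{eq:yl}. This gives
\[
\limsup_{n\to\infty}n\,\E{\N{T^{(n)}}_{\F}^2;\eH}\le C\left[\off+\varphi_2\ln(2\Gamma)\right].
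\]
As $\off\le\varphi_1+\varphi_2$ and $\prob{\eH}\ge1/2$, the first claim follows.

If the rule uses $\Sigma$, then $\what T=0$.
In that case \eqref{eq:offline} holds with $0$ in place of $\off$ and $1$ in place of $\Gamma$, and the same proof gives $C\varphi_2$. \qed

\section{Conclusion}\label{sec:conclusion}
For Gaussian samples and under Assumption~\ref{asm:spec}, the rate $\varphi/n$ of \cite{liang} cannot be improved by any deterministic schedule.
It cannot be improved by any data-driven rule either, on any event of positive probability, unless the smallest gap is much smaller than all the others.
In that case feedback can replace $\gamma$ by $\gamma_2$.
No data-driven rule goes below the order of the offline error, except on a null set of eigenbases.

Several points remain open.
For data-driven rules our bounds differ by at most a factor of order $\ln(2\gamma_2/\gamma)$, and we have not determined whether it is necessary.
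The constant $K$ in Theorem~\ref{thm:path} comes from a compactness argument and is not explicit.
Finally, the lower bounds concern accuracy at all large times with one scalar learning rate.
They do not cover a single prescribed final time, separate rates for the columns of $U^{(n)}$, or rates that depend on the current sample more strongly than \eqref{eq:adm} allows.

\end{document}
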